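# An Elementary Proof of the Rate-Distortion Dimension Formula for Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** A positive definite kernel defines a distortion measure through the squared distance between feature vectors. For a radial kernel of order $\alpha$ at the origin, Watanabe found that a bounded source in $\mathbb R^m$ with finite differential entropy has rate-distortion dimension $2m/\alpha$. That derivation uses two parametric bounds and an asymptotic analysis of the integrals defining them. We give a short, self-contained proof. The upper bound counts the cells of a grid, and the lower bound applies Fano's inequality to a single event. The proof does not use differential entropy, so the assumption that it is finite can be removed. The lower bound also applies, unchanged, to reconstruction in feature space.

**Keywords:** kernel methods; rate-distortion function; rate-distortion dimension; Fano's inequality

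## 1. Introduction

Kernel methods compare data points after mapping them into a Hilbert space [1]. When such a method is used for compression, the natural loss is the squared distance in that space, and the best achievable performance is described by the corresponding rate-distortion function [2]. Watanabe [3] obtained bounds on this function and combined them into an exact asymptotic formula: for a radial kernel of order $\alpha$, the rate-distortion dimension of a bounded $m$-dimensional source with finite differential entropy is $2m/\alpha$ [3] (Theorem 4). We take this formula as the main theorem of that paper.

The rate-distortion dimension is due to Kawabata and Dembo [4], who identified it with the Rényi information dimension when the distortion is a power of a norm on $\mathbb R^m$. They also bounded it from below in terms of the measure of small balls, an approach developed for general distortion measures by Riegler, Koliander, and Bölcskei [5,6]. These lower bounds, like that of [3], are variants of the Shannon lower bound and require estimating an exponential integral.

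In this paper, we prove the formula without such an integral. The tools are known. Fano's inequality in its general form [7], combined with Markov's inequality and a small-ball estimate, is a standard method in estimation theory [8–10]. Lindenstrauss and Tsukamoto [11] used covering and Fano arguments for rate-distortion functions of dynamical systems. What we add is a direct volume bound for the preimage of an arbitrary ball in feature space, and an event that turns this bound into the sharp converse for every density.

After fixing notation (Sections 2 and 3), we prove the lower bound (Section 4.1) and the upper bound (Section 4.2), which together give the theorem (Section 4.3). We then treat reconstruction in feature space, for which a lower bound was left open in [3] (Section 4.4), and compare the proof with earlier arguments (Section 5).

## 2. Rate-Distortion Function

Let $X$ be a source with density $p$, and let $d(x,y)\ge 0$ be a distortion measure. The rate-distortion function is

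$$R(D)=\inf\{I(X;Y): E[d(X,Y)]\le D\},$$

where the infimum ranges over all conditional distributions of the reconstruction $Y$ given $X$. Logarithms are natural.

The mutual information $I(X;Y)$ is the relative entropy of the joint law $P$ of $(X,Y)$ with respect to the product $Q$ of its marginals. Consider an event $A$ with $a=P(A)>0$ and $q=Q(A)$. Jensen's inequality on $A$ and on its complement (the log-sum inequality [12]) gives

$$I(X;Y)\ge a\log\frac aq+(1-a)\log\frac{1-a}{1-q}.$$

The binary entropy is at most $\log 2$, and $-\log(1-q)\ge0$. Hence we have Fano's inequality in the form

$$I(X;Y)\ge P(A)\log\frac1{Q(A)}-\log 2, \tag{1}$$

where both sides are infinite if $Q(A)=0$. The only other property of mutual information needed for the main theorem is that $I(X;Y)\le\log N$ when $Y$ takes at most $N$ values.

## 3. Kernel-Based Distortion Measures

Let $K$ be a continuous positive definite kernel on a Borel set $\mathcal X\subset\mathbb R^m$. Let $H$ be its reproducing kernel Hilbert space and $\phi:\mathcal X\to H$ its feature map, so that $K(x,y)=\langle\phi(x),\phi(y)\rangle$. As in [3], we assume that $K(x,y)=k(\|x-y\|)$ and that

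$$\lim_{r\to0}\frac{k(0)-k(r)}{r^\alpha}=\beta \tag{2}$$

for some $\alpha,\beta>0$.

### 3.1. Reconstruction in Input Space

For a reconstruction $y\in\mathcal X$, the distortion is

$$d_{\rm inp}(x,y)=\|\phi(x)-\phi(y)\|^2=2\{k(0)-k(\|x-y\|)\}.$$

We write $R_{\rm inp}(D)$ for its rate-distortion function. By Equation (2), we can fix $r_0\in(0,1]$ such that, for $x,x'\in\mathcal X$,

$$\beta\|x-x'\|^\alpha\le\|\phi(x)-\phi(x')\|^2\le3\beta\|x-x'\|^\alpha\qquad\text{whenever }\|x-x'\|\le r_0. \tag{3}$$

### 3.2. Reconstruction in Feature Space

Given a sample $S=\{x_1,\dots,x_n\}\subset\mathcal X$, the reconstruction may instead be a coefficient vector $y\in\mathbb R^n$, with distortion

$$d_{\rm fea}(x,y)=\Big\|\phi(x)-\sum_{i=1}^n y_i\phi(x_i)\Big\|^2.$$

We write $R_{\rm fea}(D)$ for its rate-distortion function. In both schemes, the distortion has the form $\|\phi(x)-v\|^2$ for a vector $v\in H$ determined by $y$.

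## 4. Rate-Distortion Bounds

Throughout this section, $X$ has a density $p$ and takes values in $\Omega=\{x\in\mathcal X:\|x\|\le B\}$ for some finite $B$.

For $0<r\le1$, the grid of half-open cubes of side $r/\sqrt m$ divides $\Omega$ into nonempty pieces of diameter at most $r$, which we call *$r$-cells*. Along each axis, the interval $[-B,B]$ meets at most $2B\sqrt m/r+2$ grid intervals. The number of $r$-cells therefore satisfies

$$N(r)\le(b/r)^m,\qquad b=2B\sqrt m+2. \tag{4}$$

### 4.1. Lower Bound to $R_{\rm inp}(D)$ and $R_{\rm fea}(D)$

Fix $v\in H$ and $t>0$. Suppose that $x$ and $x'$ lie in the same $r_0$-cell and that both $\phi(x)$ and $\phi(x')$ are within distance $\sqrt t$ of $v$. Inequality (3) and the triangle inequality give $\beta\|x-x'\|^\alpha\le4t$. Within each $r_0$-cell, all such points thus fit into a cube of side $(4t/\beta)^{1/\alpha}$. Summing over the cells, we get

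$$\operatorname{vol}\{x\in\Omega:\|\phi(x)-v\|^2\le t\}\le c\,t^{m/\alpha},\qquad c=N(r_0)(4/\beta)^{m/\alpha}. \tag{5}$$

Let $d$ be either distortion measure, and let $Y$ be any reconstruction with $E[d(X,Y)]\le D$. For $L>0$, consider the event

$$A=\{(x,y): x\in\Omega,\ \ p(x)\le L,\ \ d(x,y)\le LD\}.$$

Under the joint law, Markov's inequality gives

$$P(A)\ge1-\eta_L,\qquad \eta_L=\frac1L+\Pr\{p(X)>L\}.$$

Here $\eta_L\to0$ as $L\to\infty$, because $p(X)$ is finite almost surely.

For each fixed $y$, the set of $x$ with $(x,y)\in A$ has volume at most $c(LD)^{m/\alpha}$ by Inequality (5), and $p\le L$ on this set. Under the product law, it follows that

$$Q(A)\le cL(LD)^{m/\alpha}.$$

Substituting these two estimates into Inequality (1) proves the following theorem.

**Theorem 1.** *Let $R$ be $R_{\rm inp}$ or $R_{\rm fea}$. For every $D>0$ and every $L>0$ with $\eta_L<1$,*

$$R(D)\ge(1-\eta_L)\left\{\frac m\alpha\log\frac1{LD}-\log(cL)\right\}-\log2. \tag{6}$$

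### 4.2. Upper Bound to $R_{\rm inp}(D)$

Let $r=(D/(3\beta))^{1/\alpha}$, and suppose that $r\le r_0$. Choose one point from each $r$-cell, and let $Y$ be the point chosen from the cell containing $X$. Then $d_{\rm inp}(X,Y)\le3\beta r^\alpha=D$ by Inequality (3), and $I(X;Y)\le\log N(r)$. Inequality (4) now yields the next theorem.

**Theorem 2.** *For $0<D\le3\beta r_0^\alpha$,*

$$R_{\rm inp}(D)\le\frac m\alpha\log\frac{3\beta}D+m\log b. \tag{7}$$

### 4.3. Rate-Distortion Dimension

Divide Inequalities (6) and (7) by $\log(1/D)$ and let $D\to0$ with $L$ fixed:

$$(1-\eta_L)\frac m\alpha\le\liminf_{D\to0}\frac{R_{\rm inp}(D)}{\log(1/D)}\le\limsup_{D\to0}\frac{R_{\rm inp}(D)}{\log(1/D)}\le\frac m\alpha .$$

Letting $L\to\infty$ completes the proof of the main theorem.

**Theorem 3.** *Let the source have a density on $\mathbb R^m$ with bounded support, and let the radial kernel $K$ satisfy Equation (2). Then the rate-distortion dimension exists, and*

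$$\dim_R(p):=\lim_{D\to0}\frac{R_{\rm inp}(D)}{-\frac12\log D}=\frac{2m}\alpha .$$

This contains Theorem 4 of [3]. The additional hypothesis of finite differential entropy made there is unnecessary, and that of positive and finite variance holds automatically.

The calculation in [3] also gives a bounded remainder term, although this is not part of the theorem stated there. Inequality (5) recovers this refinement as well.

**Theorem 4.** *If, in addition, the differential entropy $h(p)$ is finite, then $R_{\rm inp}(D)=\frac m\alpha\log\frac1D+O(1)$ as $D\to0$.*

Appendix A contains the proof.

### 4.4. Asymptotics of $R_{\rm fea}(D)$

The lower bound (6) does not depend on the sample $S$. To match it, let $\Pi$ be the orthogonal projection onto the span of $\phi(x_1),\dots,\phi(x_n)$, and put $\delta_S=E[\|\phi(X)-\Pi\phi(X)\|^2]$. By Pythagoras' theorem,

$$\|\phi(x)-\Pi\phi(y)\|^2=\|\phi(x)-\Pi\phi(x)\|^2+\|\Pi(\phi(x)-\phi(y))\|^2,$$

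and the last term is at most $d_{\rm inp}(x,y)$. Replace an input space reconstruction $Y$ by the minimum-norm coefficient vector of $\Pi\phi(Y)$. This adds at most $\delta_S$ to the expected distortion and, by the data-processing inequality [12], does not increase the mutual information. Hence

$$R_{\rm fea}(D+\delta_S)\le R_{\rm inp}(D),$$

which is a quantitative form of Theorem 1 of [3].

If $\delta_S\le D/2$, it follows that $R_{\rm fea}(D)\le R_{\rm inp}(D/2)$. Applying Theorems 1 and 2 as in Section 4.3, we obtain the feature space counterpart of the formula.

**Theorem 5.** *Under the hypotheses of Theorem 3, let the sample vary with $D$ so that $\delta_S\le D/2$. Then*

$$\lim_{D\to0}\frac{R_{\rm fea}(D)}{-\frac12\log D}=\frac{2m}{\alpha}.$$

Such samples exist for all small $D$. By Inequality (3), it suffices to take one point from each $r$-cell, where $3\beta r^\alpha=D/2$.

## 5. Comparison and Examples

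### 5.1. Earlier Arguments

The proof in [3] has five ingredients:

1. Berger's modification of the Shannon lower bound, quoted from [2];
2. the solution of a constrained maximum entropy problem;
3. an additive noise channel, whose output entropy is bounded by that of a Gaussian;
4. Laplace expansions of two radial integrals as the slope parameter $s$ tends to infinity;
5. the elimination of $s$ between the rate and the distortion.

The proof of Theorem 3 uses none of them. In exchange, our constants are crude, and our bounds do not replace those of [3] for numerical evaluation at moderate rates.

The results of [5,6] offer another route to the lower bound. There, a condition such as Inequality (5) is a hypothesis, so it would still have to be proved. That route then uses the parametric representation of $R(D)$, an estimate of $\sup_y\int_\Omega e^{-sd(x,y)}dx$, and the finiteness of an entropy. Section 4.1 replaces these steps by the two estimates of $P(A)$ and $Q(A)$.

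### 5.2. Examples

The Gaussian kernel, $k(r)=e^{-\gamma r^2}$, has $\alpha=2$ and gives dimension $m$. The Laplacian kernel, $k(r)=e^{-\gamma r}$, has $\alpha=1$ and gives dimension $2m$.

Equation (2) does not force $\phi$ to be injective. For $m=1$, the kernel $k(r)=\cos r$ satisfies it with $\alpha=2$. If $B>2\pi$, the integrand $e^{2sk(r)}$ used in [3] has further peaks as high as the one at $r=0$, and an expansion at the origin does not account for them. Our proof covers this case without change, because it compares only points in the same $r_0$-cell.

The density $p(x)=1/(x\log^2x)$ on $(0,1/e)$ has $h(p)=-\infty$. It is excluded in [3] but is covered by Theorem 3.

## 6. Conclusions

We have derived the dimension formula $2m/\alpha$ from a local comparison of distances, a grid, and Fano's inequality. The formula holds for every density with bounded support. It also holds for reconstruction in feature space when the sample is sufficiently fine, so linear combinations of feature vectors do not improve the leading term of the rate. How much they improve the constant term is not determined by our argument.

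## Appendix A. Proof of Theorem 4

**Proof.** The upper estimate is Theorem 2. For the lower estimate, we insert Inequality (5) into the exponential integral argument of [4–6]. Write $d=d_{\rm inp}$. For every $y$,

$$\int_\Omega e^{-d(x,y)/D}dx=\int_0^\infty\operatorname{vol}\{x\in\Omega:d(x,y)\le tD\}\,e^{-t}dt\le c\,\Gamma\!\left(1+\frac m\alpha\right)D^{m/\alpha}=:Z .$$

Let $E[d(X,Y)]\le D$. We may assume $I(X;Y)<\infty$, so that $w=dP/dQ$ exists. Put $f(x,y)=e^{-d(x,y)/D}/p(x)$ when $x\in\Omega$ and $p(x)>0$, and put $f=0$ otherwise. Jensen's inequality gives

$$E_P[\log f]-I(X;Y)=E_P\!\left[\log\frac fw\right]\le\log E_Q[f]\le\log Z .$$

Since $E_P[\log f]\ge h(p)-1$, we conclude that

$$R_{\rm inp}(D)\ge\frac m\alpha\log\frac1D+h(p)-1-\log\left\{c\,\Gamma\!\left(1+\frac m\alpha\right)\right\}.\qquad\square$$
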